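# Single-Register Linear Gossip under Packet Loss: A Tight $n\log^* n$ Law for Nonnegative Aggregation on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the number of transmissions that gossip averaging needs when packets are lost and never acknowledged. Every hop fails independently with a fixed probability. Each node stores one real number, and pairs of nodes perform linear updates on a schedule that is independent of the data and of the losses. The averaging stage of Multiscale Gossip, run with fixed iteration counts, is such a protocol. For nonnegative coefficients on an $n$-node square grid whose side is a power of two, we show that $\Theta(n\log^* n)$ transmissions are necessary and sufficient for one node to obtain the average with worst-case relative mean square error $1/n$. We also find the optimal order for every smaller error. The upper bound comes from a hierarchy with $O(\log^* n)$ levels, while the lower bound assumes no hierarchy. On random geometric graphs with radius a sufficiently large constant multiple of the connectivity threshold, the same task costs $\Theta(n)$. If all nodes must reach relative mean square error $\epsilon^2$, the optimal cost on both topologies is $\Theta(n\log\epsilon^{-1}+\epsilon^{-2})$, even when negative coefficients are allowed.

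## I. Introduction

Wireless sensor networks are built from nodes with little memory and energy, connected by links that often drop packets. Gossip algorithms are designed for this setting. To compute the average of $n$ measurements, each node keeps one number and repeatedly combines it with the number held by another node. The main cost is the number of radio transmissions.

The Multiscale Gossip algorithm of Tsianos and Rabbat [1] makes this cost nearly linear on grids and random geometric graphs while using only pairwise exchanges. It averages within small cells, then among representatives of those cells, and so on through $\Theta(\log\log n)$ levels. The result is then disseminated. Over reliable links, accuracy $1/n$ costs $O(n\log\log n\log n)$ transmissions.

The authors of [1] also simulate a *message loss model*, in which a failed packet is never retransmitted. With a target error of $0.0001$, their algorithm stalls near $0.06$. This leaves open whether a different hierarchy, different gains or different routes could remove the error floor, and at what cost.

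We answer this question up to constant factors for single-register pairwise linear protocols under a mean square error criterion. The floor can be removed, but error $\epsilon$ costs $\Omega(\epsilon^{-2})$ transmissions on every network. In particular, accuracy $1/n$ costs $\Omega(n^2)$.

Our main contribution concerns the aggregation stage on the grid. Take $\epsilon=n^{-1/2}$, the order of the statistical error in an average of $n$ independent measurements. The optimal cost with nonnegative coefficients is then $\Theta(n\log^* n)$. The lower bound shows that losses force a hierarchy to appear. In any protocol of this cost, the nodes fall into $\Omega(\log^* n)$ tiers according to their load, and each tier handles $\Omega(n)$ packets. Random geometric graphs do not pay this factor, so the two topologies, which are interchangeable in [1], separate under packet loss.

Section II defines the problem and reviews related work. Section III describes the algorithm, Section IV states the results, and Section V proves them. Section VI discusses the assumptions, and Section VII concludes.

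## II. Background and Problem Definition

Let $G=(V,E)$ be a connected graph on $n$ nodes. The initial values form a vector $x\in\mathbb R^V$ with average $x_{\rm ave}$. A single-hop transmission has one recipient and succeeds with probability $p\in(0,1)$, independently of everything else. We write $q=1-p$. Implicit constants may depend on $p$, and $\|\cdot\|$ is the Euclidean norm.

Node $v$ has one real register, also written $x_v$. A *protocol* is a finite sequence of steps of two kinds.

- In a *rescaling*, a node multiplies its register by a constant. This is free.
- In an *exchange*, a node $u$ sends its value to another node $v$ along a specified route. Relays forward the packet without using their registers, and the packet is dropped at the first failed hop. Node $v$ then performs the *update*
$$
x_v\leftarrow\begin{cases}a\,x_v+b\,x_u&\text{if the packet arrived,}\\ a'x_v&\text{otherwise.}\end{cases}\tag{1}
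$$
The exchange may include a reply. In that case, if the packet arrived, $v$ sends its previous value back, and $u$ performs an update of the form (1) with its own coefficients. A reply that is never sent counts as lost.

The pairs, routes and coefficients may change from step to step, depend on $G$ and $p$, and be random. They must be independent of the initial values and of the losses. A protocol is *nonnegative* if all its coefficients and rescaling constants are nonnegative. Its cost $T$ is the number of single-hop transmissions made.

Let $\hat x$ be the final state. A protocol has *accuracy $\epsilon$ at the root* if it designates a node $o$, possibly at random as part of its schedule, such that
$$
\mathbb E(\hat x_o-x_{\rm ave})^2\le\epsilon^2\|x\|^2/n\quad\text{for all }x.\tag{2}
$$
It has *accuracy $\epsilon$ everywhere* if
$$
\mathbb E\|\hat x-x_{\rm ave}\mathbf 1\|^2\le\epsilon^2\|x\|^2\quad\text{for all }x.\tag{3}
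$$
Choosing $o$ uniformly shows that (3) implies (2). The normalization is that of [1], but we bound the mean square error, whereas [1] bounds a tail probability.

We study two topologies. The *grid* is the $\sqrt n\times\sqrt n$ lattice with $\sqrt n$ a power of two. The *random geometric graph* has $n$ uniform points in the unit square and connection radius $r(n)=\sqrt{c\ln n/n}$, for a fixed $c\ge6$.

Randomized gossip [2], geographic gossip [3], and the averaging stage of Multiscale Gossip with fixed iteration counts are nonnegative protocols. The reweighting step in [1] is a rescaling. Narayanan's earlier hierarchical algorithm [4] uses non-convex affine combinations. Path averaging [5] is outside the model because its packets accumulate values along the route. The scaling laws in these papers assume reliable delivery.

Consensus with dropped packets was studied by Fagnani and Zampieri [6]. The closest accuracy guarantee that we know is due to Frasca and Hendrickx [7]. They show that one-way gossip which preserves the average in expectation has a limit with mean square error $O(1/n)$. Uniform losses only slow this algorithm down [8]. However, with uniformly chosen grid links its mean dynamics are diffusive, so it needs $\Omega(n^2)$ transmissions. Gerencsér and Hendrickx [8] bound the error of push-sum under losses for two nodes and compare speed and accuracy numerically. Running sums give exact convergence at the price of memory for each link [9].

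Lower bounds are known in other models. Olshevsky and Tsitsiklis [10] bound the running time of smooth single-register algorithms over reliable links. In broadcast networks with bit flips, learning all inputs takes $\Theta(n\log\log n)$ broadcasts [11], [12]. With erasures instead, Grossman, Haeupler and Mohanty [13] give an algorithm with $O(\log^* n)$ rounds. These broadcast results allow coding and involve no geometry, and they do not imply our bounds.

We borrow several ideas. Small gains are a standard way to suppress noise in consensus [14], [15]. Charging the variance to the decrease in disagreement comes from [7]. Following the weights of an averaging process backwards in time is a standard duality; see [16]. Showing that each of many degree classes must carry a linear number of edges goes back to lower bounds for superconcentrators [17].

## III. Multiscale Sweeps

The algorithm uses two operations between neighbors. Neither uses replies, and in both a lost packet leaves the register unchanged.

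**Copy from $u$ to $v$ with $R$ packets.** Node $v$ sets its register to zero. Node $u$ sends its value $R$ times, and on each reception $v$ sets $x_v\leftarrow x_u/(1-q^R)$. The result is $x_v=Zx_u$, where $\mathbb EZ=1$ and $\mathbb EZ^2=1/(1-q^R)$. If the numbers $q^R$ along a chain of copies sum to at most $\delta\le1/2$, then the product of the factors has mean one and
$$
\operatorname{Var}\Big(\prod Z\Big)\le\frac1{1-\delta}-1\le2\delta.\tag{4}
$$

**Blend from $u$ into $v$ with index $i\ge2$ and $m\ge4/p$ packets.** Let
$$
b=\frac{1-(1-1/i)^{1/m}}{p}\le\frac{2}{pim}\le1 .
$$
Node $u$ sends its value $m$ times, and on each reception $v$ sets $x_v\leftarrow(1-b)x_v+bx_u$. The net effect is $x_v\leftarrow(1-\Theta)x_v+\Theta x_u$, where $\Theta=1-(1-b)^S$ and $S$ is binomial with parameters $m,p$. Since $\mathbb E(1-b)^S=(1-pb)^m$ and $\Theta$ is a $b$-Lipschitz function of $S$,
$$
\mathbb E\Theta=\frac1i,\qquad\operatorname{Var}\Theta\le b^2mp\le\frac{\beta}{i^2},\qquad\text{where }\beta=\frac4{pm}\le1.\tag{5}
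$$

A *sweep* carries a running mean along a simple path $\gamma_0,\dots,\gamma_L$. There are $M$ *sources*, the first of which is $\gamma_0$. Every source either lies on the path or is assigned to a neighbor on the path.

**Algorithm 1: Sweep$(m,R)$**

1. Set $i=1$.
2. For $s=0,\dots,L$:
   - For each off-path source assigned to $\gamma_s$, increase $i$ by one and blend that source into $\gamma_s$ with index $i$.
   - If $s<L$ and $\gamma_{s+1}$ is a source, increase $i$ by one and blend it into $\gamma_s$ with index $i$.
   - If $s<L$, copy from $\gamma_s$ to $\gamma_{s+1}$.
3. The output is the value at $\gamma_L$.

Each source is read before it is overwritten. The cost is at most $Mm+LR$.

A single sweep through the grid would need order $\log n$ packets for each copy. We therefore arrange sweeps in a hierarchy of cells and representatives, as in [1], but with much faster growth. Given $\epsilon$, put
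$$
\lambda=\frac1{n\epsilon^2},\qquad\Lambda=\lceil\lambda\rceil,\qquad s_0=1,\qquad s_j=\min\big\{\sqrt n,\;4^{\Lambda\sqrt{s_{j-1}}}\big\},
$$
and stop when $s_j=\sqrt n$. All the $s_j$ are powers of two. The level-$j$ cells are the aligned squares of side $s_j$, and the representative of a cell is its lower left corner.

The levels run in increasing order. Each level-$j$ cell performs one sweep whose sources are the representatives of its $M_j=s_j^2/s_{j-1}^2$ subcells. The path snakes through them row by row and ends at the cell's own representative. Its length is $(M_j-1)s_{j-1}$. The parameters are
$$
m_j=\Big\lceil\frac{128}{p}\big(1+\lambda s_{j-1}^2\big)\Big\rceil,\qquad
\eta_j=\frac1{4\Lambda s_j^3},\qquad
R_j=\min\{R:2s_j^2q^R\le\eta_j\}.\tag{6}
$$
The root is the representative of the whole grid.

## IV. Main Results

Throughout, $n\ge16$ and $0<\epsilon\le1/16$. Let $\log^*y$ be the number of applications of $\log_2$ needed to bring $y$ to at most $1$, and define
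$$
k=\max\{1,\ \log^*n-\log^*\lambda\}.
$$
Thus $k=\log^*n$ when $\epsilon^2\ge1/n$.

**Theorem 1.** *There are deterministic nonnegative protocols, using only single-hop exchanges without replies, that achieve the following.*

1. *On the grid, accuracy $\epsilon$ at the root with cost $O(n+k\epsilon^{-2})$ and at most $k+2$ levels.*
2. *On the random geometric graph, accuracy $\epsilon$ at the root with cost $O(n+\epsilon^{-2})$.*
3. *On either topology, accuracy $\epsilon$ everywhere with cost $O(n\log\epsilon^{-1}+\epsilon^{-2})$.*

*The statements about random geometric graphs hold with probability tending to one over the graph.*

The first lower bound needs no assumption on the topology or on the signs of the coefficients.

**Theorem 2.** *On any connected graph, a protocol with accuracy $\epsilon$ at the root has $\mathbb ET=\Omega(\epsilon^{-2})$. A protocol with accuracy $\epsilon$ everywhere has $\mathbb ET=\Omega(n\log\epsilon^{-1}+\epsilon^{-2})$.*

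The second shows that the factor $k$ cannot be removed by nonnegative protocols.

**Theorem 3.** *Let $\epsilon^2\le(\log^*n)/n$. On the grid, every nonnegative protocol with accuracy $\epsilon$ at the root has $\mathbb ET=\Omega(k\epsilon^{-2})$.*

The condition in Theorem 3 is equivalent to $k\epsilon^{-2}\ge n$. The optimal expected cost among nonnegative protocols is therefore as follows.

| Task | Range of $\epsilon$ | Optimal cost | At $\epsilon^2=1/n$ |
|---|---|---|---|
| Root, grid | $\epsilon^2\le(\log^*n)/n$ | $\Theta(k\epsilon^{-2})$ | $\Theta(n\log^*n)$ |
| Root, random geometric graph | $\epsilon^2\le1/n$ | $\Theta(\epsilon^{-2})$ | $\Theta(n)$ |
| Everywhere, either topology | $\epsilon\le1/16$ | $\Theta(n\log\epsilon^{-1}+\epsilon^{-2})$ | $\Theta(n\log n)$ |

The last two rows also hold for arbitrary real coefficients. By the first row, the smallest mean square error that a nonnegative protocol can deliver to the root of a grid at linear cost has order $(\log^*n)/n$. The factor $k$ is absent from the last row because the cost of dissemination over lossy links absorbs it.

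## V. Analysis

### A. Proof of Theorem 1

**Lemma 1.** *Suppose that the sources of a sweep hold fixed values $y_1,\dots,y_M$ with mean $\bar y$, and that $2Lq^R\le\eta\le1$. Then the output $Y$ satisfies $\mathbb EY=\bar y$ and*
$$
\operatorname{Var}Y\le\frac{4\beta}{M}\cdot\frac1M\sum_i(y_i-\bar y)^2+\eta\cdot\frac1M\sum_iy_i^2 .
$$

*Proof.* Number the sources in the order of use, and let $\bar y_i$ be the mean of the first $i$ values. If the copies were exact, the running value would be $X_1=y_1$ and $X_i=(1-\Theta_i)X_{i-1}+\Theta_iy_i$. Then
$$
X_i-\bar y_i=(1-\Theta_i)(X_{i-1}-\bar y_{i-1})+(\Theta_i-1/i)(y_i-\bar y_{i-1}).
$$
Since $\Theta_i$ is independent of $X_{i-1}$, induction gives $\mathbb EX_i=\bar y_i$, and the two terms on the right are uncorrelated. By (5), the quantity $\Psi_i=i^2\operatorname{Var}X_i$ satisfies $\Psi_1=0$ and
$$
\Psi_i\le\Big(1+\frac1{(i-1)^2}\Big)\Psi_{i-1}+\beta(y_i-\bar y_{i-1})^2 .
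$$
We have $\prod_{i\ge3}(1+(i-1)^{-2})\le e^{\pi^2/6-1}<2$. The updating formula for the sample variance gives
$$
\sum_{i\ge2}\frac{i-1}{i}(y_i-\bar y_{i-1})^2=\sum_i(y_i-\bar y)^2 .
$$
Hence $\Psi_M\le4\beta\sum_i(y_i-\bar y)^2$.

Write $X_M=\sum_iW_iy_i$, where $W_i\ge0$, $\sum_iW_i=1$ and $\mathbb EW_i=1/M$. The actual output is $Y=\sum_iW_iZ^{(i)}y_i$, where $Z^{(i)}$ is the product of the copy factors applied after source $i$ is used. These products are independent of $W$, have mean one, and have variance at most $\eta$ by (4). Thus $\mathbb E[Y\mid W]=X_M$. By convexity of the square, $\operatorname{Var}(Y\mid W)\le\eta\sum_iW_iy_i^2$. The law of total variance completes the proof. ∎

*Part 1: cost.* Before the last level, $\sqrt{s_1}=2^\Lambda\ge\lambda$ and $\sqrt{s_j}\ge2^{\sqrt{s_{j-1}}}$. Every level $j$ other than the last therefore satisfies $\log^*\lambda+j-1\le\log^*n$, so there are at most $k+2$ levels. By (6), $R_j=O(\log(\Lambda s_j))=O(\Lambda\sqrt{s_{j-1}})$. Level $j$ costs at most
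$$
\frac{n}{s_{j-1}^2}\,m_j+\frac{n}{s_{j-1}}\,R_j=O\Big(\lambda n+\frac{\Lambda n}{\sqrt{s_{j-1}}}\Big).
$$
The sum over levels is $O(k\lambda n+\Lambda n)=O(n+k\epsilon^{-2})$.

*Part 1: error.* Consider the following three quantities, each averaged over the level-$j$ cells and taken in expectation:

- $\mathcal E_j$, the square of the cell's output, with $\mathcal E_0=\|x\|^2/n$;
- $\Delta_j$, the empirical variance of the cell's source values;
- $\sigma_j^2$, the conditional variance of the cell's output given the earlier levels.

With $\beta_j=4/(pm_j)$, Lemma 1 gives
$$
\mathcal E_j=\mathcal E_{j-1}-\Delta_j+\sigma_j^2,\qquad
\sigma_j^2\le\frac{4\beta_j}{M_j}\Delta_j+\eta_j\mathcal E_{j-1}.
$$
Since $4\beta_j/M_j\le1/2$, we get $\mathcal E_j+\Delta_j/2\le(1+\eta_j)\mathcal E_{j-1}$. Since $\sum_j\eta_j\le1/2$, it follows that $\mathcal E_j\le2\mathcal E_0$ and $\sum_j\Delta_j\le4\mathcal E_0$.

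The mean of the level-$j$ outputs is a martingale in $j$ that starts at $x_{\rm ave}$ and ends at $\hat x_o$. The $n/s_j^2$ sweeps of level $j$ are conditionally independent, so the $j$th increment has variance $s_j^2\sigma_j^2/n$. By (6), $4\beta_js_{j-1}^2\le1/(8\lambda)$ and $\sum_js_j^2\eta_j\le1/(4\Lambda)$. Therefore
$$
\mathbb E(\hat x_o-x_{\rm ave})^2\le\frac1n\sum_j\big(4\beta_js_{j-1}^2\Delta_j+s_j^2\eta_j\mathcal E_{j-1}\big)
\le\frac1n\Big(\frac{\mathcal E_0}{2\lambda}+\frac{\mathcal E_0}{2\Lambda}\Big)\le\epsilon^2\mathcal E_0 .
$$

*Part 2.* Tile the unit square with $\lceil\sqrt5/r(n)\rceil^2=O(n/\log n)$ equal squares. Nodes in the same square or in squares sharing a side are neighbors. Since $c\ge6$, a union bound shows that no square is empty, with probability tending to one.

Choose one leader per square and run a single sweep along a path that snakes through the leaders. Every node is a source, and non-leaders are assigned to their leaders. Take $m=\lceil32(1+\lambda)/p\rceil$ and $\eta=\epsilon^2/2$, so that $R=O(\log(n/\epsilon))$ suffices. Lemma 1 gives (2). Since $\log(n/\epsilon)=O(\log n+\lambda)$, the cost is $O(n+\lambda n)$.

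*Part 3.* First compute an unbiased estimate $Y$ at the root with accuracy $\epsilon/2$. We then distribute it by copies, so that the numbers $q^R$ along the chain leading to any node sum to at most $\epsilon^2/8$. Node $v$ ends with $Z_vY$, where $Z_v$ is independent of $Y$, has mean one, and has variance at most $\epsilon^2/4$. Since $\mathbb EY^2\le2\mathcal E_0$,
$$
\mathbb E(Z_vY-x_{\rm ave})^2=\mathbb E(Y-x_{\rm ave})^2+\operatorname{Var}(Z_v)\,\mathbb EY^2\le\epsilon^2\mathcal E_0 .
$$
Summing over $v$ gives (3).

On the grid, place the root at the origin and proceed in stages $i=\log_2\sqrt n-1,\dots,0$. At stage $i$, each node of $2^{i+1}\mathbb Z^2$ passes its value $2^i$ hops right, then $2^i$ hops up, then $2^i$ hops left. These paths are disjoint and reach all remaining nodes of $2^i\mathbb Z^2$. Use the least $R$ with $q^R\le\epsilon^24^{-i}/48$. Each chain has sum at most $\sum_i3\cdot2^i\epsilon^24^{-i}/48\le\epsilon^2/8$. The cost is $\sum_iO(n2^{-i}(i+\log\epsilon^{-1}))=O(n\log\epsilon^{-1})$.

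On the random geometric graph, copy back along the path of leaders with $R=O(\log(n/\epsilon))$. Then copy from each leader to the other nodes in its square with $R=O(\log\epsilon^{-1})$. This also costs $O(n\log\epsilon^{-1})$.

It remains to check that $k\epsilon^{-2}=O(n\log\epsilon^{-1}+\epsilon^{-2})$. If $\epsilon\ge n^{-1/4}$, then $k\epsilon^{-2}=O(n)$. If $\lambda\ge\log_2\log_2n$, then $k\le2$. In the remaining case, $k\epsilon^{-2}\le n\log^*n\,\log_2\log_2n=O(n\log\epsilon^{-1})$. ∎

### B. Accounting for Losses

This subsection applies to any protocol satisfying (2) with $\mathbb ET<\infty$. We express the work that it must do, and the variance that it incurs, as sums over its updates.

**Conditioning.** Sample in advance the outcome of every hop of every packet, including replies. Let $\omega$ consist of the schedule, the root, and all these outcomes except that of the last hop of each packet. Given $\omega$, call an update *live* if its packet can still arrive. An update that is not live is just a rescaling.

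Let $I$ be the set of live updates. Update $i\in I$ has a sender $u_i$, a receiver $v_i$, a step $t_i$, and an arrival indicator $\chi_i$ with conditional mean $p_i\in\{p,p^2\}$. A step with one live update has indicator $\xi$. A step with two has distinct receivers and indicators $(\xi,\xi\zeta)$. Here $\xi,\zeta$ are independent Bernoulli$(p)$ variables, and different steps are independent given $\omega$. In either case the first packet uses at least $\operatorname{dist}(u_i,v_i)$ transmissions, so
$$
|I|\le\sum_{i\in I}\operatorname{dist}(u_i,v_i)\le2T.\tag{7}
$$
The *load* $d_v$ of a node is the number of live updates with receiver $v$.

**Mean contributions.** Given $\omega$, the steps multiply the state by independent random matrices $A_1,\dots,A_\tau$. Let $\bar A_t$ be their conditional means, and define
$$
h_v(t)^\top=e_v^\top\bar A_t\cdots\bar A_1,\qquad
\mu(t)^\top=e_o^\top\bar A_\tau\cdots\bar A_{t+1},\qquad
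w_v(t)=\mu_v(t)\,h_v(t).
$$
The vector $w_v(t)\in\mathbb R^V$ records how much of each input reaches the mean output through node $v$ at time $t$. Put $\pi=h_o(\tau)=\mu(0)$, so that $\mathbb E[\hat x_o\mid\omega]=\langle\pi,x\rangle$. Initially $w_v(0)=\pi_ve_v$. At the end $w_o(\tau)=\pi$, and $w_v(\tau)=0$ for $v\ne o$.

Define the *pieces* $w_{vu}(t)=\mu_v(t)\bar A_t(v,u)h_u(t-1)$. They satisfy
$$
w_u(t-1)=\sum_vw_{vu}(t),\qquad w_v(t)=\sum_uw_{vu}(t).\tag{8}
$$
The terms of the first sum are all multiples of $h_u(t-1)$. The second sum reduces to $w_{vv}(t)$ unless $v$ receives a live update at step $t$.

For a live update $i$ from $u$ to $v$ at step $t$, write $f_i=w_{vv}(t)$ for the kept piece and $g_i=w_{vu}(t)$ for the received piece. With $a,b,a'$ as in (1), put
$$
H_i=\mu_v(t)h_v(t-1),\qquad N_i=(a-a')H_i+b\,\mu_v(t)h_u(t-1),\qquad\alpha=p_ia+(1-p_i)a' .
$$
The vector $N_i$ describes the difference between arrival and loss. Substitution gives
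$$
f_i=\alpha H_i,\qquad g_i=(a'-\alpha)H_i+p_iN_i,\qquad w_v(t)=f_i+g_i=a'H_i+p_iN_i.\tag{9}
$$

**Lemma 2.** *Let $\Phi:\mathbb R^V\to\mathbb R$ satisfy $\Phi(sz)=s\Phi(z)$ for all real $s$. For a nonnegative protocol, it is enough that this holds for $s\ge0$. Put $\rho_i(\Phi)=\Phi(f_i)+\Phi(g_i)-\Phi(f_i+g_i)$. Then*
$$
\sum_{i\in I}\rho_i(\Phi)=\sum_v\pi_v\Phi(e_v)-\Phi(\pi).
$$

*Proof.* The first sum in (8) and homogeneity give
$$
\Phi(w_u(t-1))=\sum_v\Phi(w_{vu}(t)).\tag{10}
$$
By the second sum in (8), step $t$ therefore decreases $\sum_v\Phi(w_v)$ by exactly $\sum_{i:t_i=t}\rho_i(\Phi)$. Sum over $t$. ∎

Write $z(B)=\sum_{v\in B}z_v$. For a partition $\mathcal P$ of $V$, define the seminorm $\|z\|_{\mathcal P}=\big(\sum_{B\in\mathcal P}z(B)^2\big)^{1/2}$. Let $\kappa$ be the smallest eigenvalue of the covariance matrix of $(\xi,\xi\zeta)$. It depends only on $p$, and it is positive because this vector takes three non-collinear values.

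**Lemma 3.** *We have*
$$
|\mathbb E\pi(V)-1|\le\epsilon,\qquad(\mathbb E\|\pi\|^2)^{1/2}\le n^{-1/2}+\epsilon.\tag{11}
$$
*For every fixed partition $\mathcal P$ and every set $I'\subseteq I$ determined by $\omega$,*
$$
\mathbb E\sum_{i\in I'}\|N_i\|_{\mathcal P}\le\epsilon\sqrt{\mathbb E|I'|/\kappa}.\tag{12}
$$

*Proof.* Fix $x$. By conditional independence of the steps,
$$
\mathbb E[\hat x_o\mid\omega,A_t]-\langle\pi,x\rangle=\sum_{i:t_i=t}(\chi_i-p_i)\langle N_i,x\rangle .
$$
Given $\omega$, these variables are the projections of $\hat x_o-\langle\pi,x\rangle$ onto mutually orthogonal subspaces, namely the centered functions of each $A_t$. Bessel's inequality gives $\operatorname{Var}(\hat x_o\mid\omega)\ge\kappa\sum_i\langle N_i,x\rangle^2$. Thus, for $x\in\{-1,1\}^V$, condition (2) implies
$$
\mathbb E\Big[\langle\pi-\mathbf 1/n,x\rangle^2+\kappa\sum_i\langle N_i,x\rangle^2\Big]\le\epsilon^2 .
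$$
Average this over inputs that are constant on each block of $\mathcal P$, with independent uniform signs. We obtain
$$
\mathbb E\|\pi-\mathbf 1/n\|_{\mathcal P}^2+\kappa\,\mathbb E\sum_i\|N_i\|_{\mathcal P}^2\le\epsilon^2 .
$$
The one-block partition and the partition into singletons give (11). The Cauchy–Schwarz inequality gives (12). ∎

### C. Proof of Theorem 2

Take $\Phi(z)=\|z^+\|-\|z^-\|$, where $z^+$ and $z^-$ are the positive and negative parts of $z$. This function is $2$-Lipschitz and satisfies $\Phi(sz)=s\Phi(z)$ for all real $s$. If the terms $p_iN_i$ in (9) were absent, $\rho_i(\Phi)$ would vanish. Hence $\rho_i(\Phi)\le4\|N_i\|$.

We also have $\Phi(e_v)=1$ and $\Phi(\pi)\le\|\pi\|$. Lemmas 2 and 3, together with (7), give
$$
\tfrac12\le1-2\epsilon-n^{-1/2}\le\mathbb E\sum_i\rho_i(\Phi)\le4\epsilon\sqrt{2\,\mathbb ET/\kappa}.
$$
Thus $\mathbb ET\ge\kappa/(128\epsilon^2)$.

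Now assume (3), and choose $x$ uniformly from $\{0,1\}^V$. The live updates at $v$ occur in distinct steps, so given $\omega$ they all fail with probability at least $q^{d_v}$. If they all fail and $x_v=0$, then $\hat x_v=0$. The losses are independent of $x$, and $\mathbb E[x_{\rm ave}^2\mid x_v=0]\ge((n-1)/(2n))^2\ge1/8$. By (3), Jensen's inequality and (7),
$$
\frac{\epsilon^2n}{2}\ge\frac1{16}\,\mathbb E\sum_vq^{d_v}\ge\frac n{16}\,q^{2\mathbb ET/n}.
$$
Since $8\epsilon^2\le\epsilon$, we get $\mathbb ET\ge n\log\epsilon^{-1}/(2\log q^{-1})$. As (3) implies (2), both lower bounds apply. ∎

### D. Proof of Theorem 3

We measure the work of merging separately at each of many spatial scales. Very heavily loaded nodes are too rare to do this work at a given scale. Lightly loaded nodes can do it at only a limited number of scales. At some scale it must therefore fall to nodes of intermediate load, and (12) forces those nodes to handle $\Omega(\epsilon^{-2})$ updates. We then repeat the argument for disjoint ranges of loads.

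Consider a nonnegative protocol on the grid that satisfies (2). All the vectors $\pi$, $H_i$, $w_v(t)$ and $w_{vu}(t)$ are then nonnegative. Suppose that, for some $K\ge1$,
$$
\mathbb ET\le Kn,\qquad\epsilon^2\le K/n.\tag{13}
$$
By (11), $\mathbb E\|\pi\|^2\le4K/n$.

**Scales.** Let $\ell_0$ be the power of two in $[320K^2,640K^2)$, and let $\ell_j=\ell_{j-1}^3$. Whenever $\ell_j\le\sqrt n$, partition the grid into aligned squares of side $\ell_j$. Translate all these partitions, modulo $\sqrt n$ in each coordinate, by one uniform random vector independent of the protocol. This gives nested partitions $\mathcal P_0,\mathcal P_1,\dots$. Squares may wrap around the boundary; we never use their connectivity. Expectations now include the translation. Call $j\ge1$ a *scale* if $\ell_j\le\sqrt n$.

A grid edge is cut by $\mathcal P_j$ with probability at most $1/\ell_j$. By (7) and (13),
$$
\mathbb E\,\big|\{i:\ u_i,v_i\text{ lie in different squares of }\mathcal P_j\}\big|\le2Kn/\ell_j.\tag{14}
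$$

**Work at one scale.** Let $j$ be a scale and let $Q\in\mathcal P_j$. Write $P_Qz$ for the vector of sums $z(B)$ over the squares $B\in\mathcal P_{j-1}$ contained in $Q$. Let $U_Q$ be the span of $P_Q\pi$ and of all vectors $P_Qg_i$ with $u_i\in Q$ and $v_i\notin Q$. Define $\Phi_Q(z)$ to be the Euclidean distance from $P_Qz$ to $U_Q$.

Then $\Phi_Q$ is a seminorm with $\Phi_Q(z)\le\|P_Qz\|\le\|z\|_{\mathcal P_{j-1}}$. It vanishes on $\pi$ and on every piece that leaves $Q$. The *work* of update $i$ at scale $j$ is
$$
\rho_{ij}=\rho_i(\Phi_Q)\ge0,\qquad\text{where }v_i\in Q\in\mathcal P_j .
$$

The next lemma shows that work creates variance.

**Lemma 4.** *For every live update $i$ and scale $j$, we have $\rho_{ij}\le2\|N_i\|_{\mathcal P_{j-1}}$.*

*Proof.* Suppose that $a\le a'$. Then $0\le\alpha\le a'$, and (9) gives
$$
\Phi_Q(f_i)+\Phi_Q(g_i)\le a'\Phi_Q(H_i)+\Phi_Q(N_i),\qquad
\Phi_Q(f_i+g_i)\ge a'\Phi_Q(H_i)-\Phi_Q(N_i).
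$$
Hence $\rho_{ij}\le2\Phi_Q(N_i)\le2\|N_i\|_{\mathcal P_{j-1}}$.

Suppose instead that $a>a'$. The definition of $N_i$ then gives $0\le g_i\le N_i$ entrywise. So $\rho_{ij}\le2\Phi_Q(g_i)\le2\|g_i\|_{\mathcal P_{j-1}}\le2\|N_i\|_{\mathcal P_{j-1}}$. ∎

Each scale requires a constant amount of work from nodes whose load is not too large.

**Lemma 5.** *For every scale $j$,*
$$
\mathbb E\sum_{i:\,d_{v_i}\le\ell_{j+1}}\rho_{ij}\ge\frac12 .
$$

*Proof.* Fix $Q\in\mathcal P_j$. We first show by induction on $t$ that $\Phi_Q(w_v(t))=0$ for all $v\notin Q$. This holds at $t=0$ because $P_Qe_v=0$. For the induction step, consider a piece $w_{vu}(t)$ with $v\notin Q$. If $u\notin Q$, its seminorm is zero by (10) and the induction hypothesis. If $u\in Q$, its seminorm is zero by the definition of $U_Q$. Summing the pieces proves the claim.

The same argument shows that $\rho_i(\Phi_Q)=0$ whenever $v_i\notin Q$. Since $\Phi_Q(\pi)=0$, Lemma 2 gives
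$$
\sum_{i:\,v_i\in Q}\rho_{ij}=\sum_{v\in Q}\pi_v\Phi_Q(e_v).\tag{15}
$$

For $v\in Q$, the vector $P_Qe_v$ is a standard basis vector. Let $\theta_v\in[0,1]$ be the squared length of its orthogonal projection onto $U_Q$. Then $\Phi_Q(e_v)=\sqrt{1-\theta_v}\ge1-\theta_v$. Each basis vector arises from $\ell_{j-1}^2$ nodes, so taking the trace of the projection gives $\sum_{v\in Q}\theta_v=\ell_{j-1}^2\dim U_Q$. By (14),
$$
\mathbb E\sum_{v\in V}\theta_v\le\ell_{j-1}^2\Big(\frac n{\ell_j^2}+\frac{2Kn}{\ell_j}\Big)\le\frac{3Kn}{\ell_0}.
$$

Call $Q$ *busy* if it contains a node with load above $\ell_{j+1}=\ell_j^3$. The expected number of such nodes is at most $2Kn/\ell_j^3$. Busy squares therefore contain at most $2Kn/\ell_j$ nodes in expectation. Put $\phi_v=1$ in busy squares and $\phi_v=\theta_v$ elsewhere. Then $\mathbb E\sum_v\phi_v^2\le\mathbb E\sum_v\phi_v\le5Kn/\ell_0$.

Sum (15) over the squares that are not busy. By (11) and Cauchy–Schwarz,
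$$
\mathbb E\sum_{i:\,d_{v_i}\le\ell_{j+1}}\rho_{ij}\ge\mathbb E\sum_v\pi_v(1-\phi_v)\ge1-\epsilon-\sqrt{\frac{4K}{n}\cdot\frac{5Kn}{\ell_0}}\ge\frac12 .\qquad∎
$$

The total work of lightly loaded nodes is bounded independently of the number of scales.

**Lemma 6.** *Let $c_1=4+2\sqrt{2/\kappa}$. For every $D\ge1$,*
$$
\mathbb E\sum_{i:\,d_{v_i}\le D}\ \sum_{\text{scales }j}\rho_{ij}\le c_1KDq^{-D}.
$$

*Proof.* Fix $i$, and let $Q_0\subset Q_1\subset\cdots$ be the squares containing $v_i$. At scale $j$, the square $Q_{j-1}$ corresponds to a single coordinate of $P_{Q_j}$. If $P_{Q_j}f_i$ and $P_{Q_j}g_i$ were supported on that coordinate, they would be nonnegative multiples of one vector, and $\rho_{ij}$ would vanish.

By nonnegativity, the remaining coordinates of these two vectors have Euclidean norms at most $f_i(Q_j\setminus Q_{j-1})$ and $g_i(Q_j\setminus Q_{j-1})$. Distance to a subspace is $1$-Lipschitz, so
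$$
\rho_{ij}\le2(f_i+g_i)(Q_j\setminus Q_{j-1}).
$$
The sets $Q_j\setminus Q_{j-1}$ are disjoint. Therefore
$$
\sum_j\rho_{ij}\le2\|w_{v_i}(t_i)\|_1.\tag{16}
$$

We next bound the right side in terms of the load. If $v$ has no live update at step $t$, then $w_v(t)=w_{vv}(t)\le w_v(t-1)$ entrywise. If it has a live update $i$, then $\alpha\ge(1-p_i)a'\ge qa'$, and so $a'H_i\le f_i/q\le w_v(t-1)/q$. By (9),
$$
\|w_v(t)\|_1\le q^{-1}\|w_v(t-1)\|_1+|N_i(V)| .
$$
It follows that, at all times,
$$
\|w_v(t)\|_1\le q^{-d_v}\Big(\pi_v+\sum_{i:\,v_i=v}|N_i(V)|\Big).
$$

Insert this into (16) and sum over updates at nodes of load at most $D$. Apply (11), and apply (12) to the one-block partition. The expected sum is at most
$$
2Dq^{-D}\big(1+\epsilon+\epsilon\sqrt{2Kn/\kappa}\big)\le c_1KDq^{-D},
$$
where the last step uses (13). ∎

We can now establish the tiers described in the introduction.

**Proposition 1.** *There is a constant $C=C(p)\ge1$ with the following property. Let $F(D)=2^{2^{2^{CD}}}$. If a nonnegative protocol on the grid satisfies (2) and (13), then for every $D\ge640K^2$ with $F(D)\le\sqrt n$,*
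$$
\mathbb E\sum_{v:\,D<d_v\le F(D)}d_v\ \ge\ \frac{\kappa}{64\,\epsilon^2}.
$$

*Proof.* Let $J=\lceil4c_1D^2q^{-D}\rceil$. Since $\ell_0\le D$, a sufficiently large $C(p)$ ensures that
$$
\ell_{J+1}\le D^{3^{J+1}}\le F(D).
$$
Thus $1,\dots,J$ are all scales. By Lemma 6 and $K\le D$, there is a fixed $j\le J$ with
$$
\mathbb E\sum_{i:\,d_{v_i}\le D}\rho_{ij}\le\frac14 .
$$
Let $I'=\{i:D<d_{v_i}\le F(D)\}$. Lemma 5 and $\rho_{ij}\ge0$ give $\mathbb E\sum_{i\in I'}\rho_{ij}\ge1/4$.

The set $I'$ is determined by $\omega$, which is independent of the translation. We may therefore apply (12) for each fixed translation. With Lemma 4, this yields
$$
\frac14\le2\,\mathbb E\sum_{i\in I'}\|N_i\|_{\mathcal P_{j-1}}\le2\epsilon\sqrt{\mathbb E|I'|/\kappa}.
$$
The sum of loads in the statement equals $|I'|$. ∎

To finish the proof of Theorem 3, recall that its hypothesis is $k\lambda\ge1$. We may assume that $\mathbb ET\le k\lambda n$, since otherwise there is nothing to prove. Then (13) holds with $K=k\Lambda$, because $n\epsilon^2=1/\lambda\le k$.

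Put $D_0=640K^2$ and $D_{s+1}=F(D_s)$. For a constant $c_2=c_2(p)$,
$$
\log^*D_0\le\log^*\lambda+\log^*k+O(1),\qquad\log^*D_{s+1}\le\log^*D_s+c_2 .
$$
Also $\log^*\sqrt n\ge\log^*n-1$. The number $S$ of indices $s\ge0$ with $D_{s+1}\le\sqrt n$ is therefore at least $(k-\log^*k)/c_2-O(1)$. The ranges $(D_s,D_{s+1}]$ are disjoint, so Proposition 1 and (7) give
$$
2\,\mathbb ET\ge\mathbb E|I|\ge\frac{S\kappa}{64\,\epsilon^2}.
$$
This is $\Omega(k\epsilon^{-2})$ once $k$ exceeds a constant depending on $p$. For smaller $k$, the result follows from Theorem 2. ∎

## VI. Practical Considerations

**Is the single register essential?** Yes. With a second register, a blend can be replaced by a copy into that register followed by an exact local average. Lemma 1 then holds with $\beta=0$ and with $L+1$ in place of $L$, and a sweep costs at most $(M+L)R$. Taking $s_j=2^j$ in Section V-A, with $\eta_j$ and $R_j$ as in (6), gives accuracy $\epsilon$ at the root of the grid with $O(n\log(2\Lambda))$ transmissions. One buffer per node thus removes both the $\log^*n$ factor and the polynomial dependence on $1/\epsilon$.

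**What changes with acknowledgements?** With reliable acknowledgements, as in the handshake model of [1], partial sums can be passed up a spanning tree and the result passed down. This gives the exact average with $2(n-1)/p$ expected data transmissions. Our lower bounds measure the cost of having neither feedback nor a buffer.

**What must the nodes know?** The grid algorithm uses $n$, $\epsilon$, $p$, each node's position, and a common slot clock. It is unbiased only when the value of $p$ is correct. On a random geometric graph, nodes also need their places in the sweep, and we have not counted the cost of setting up that schedule. The lower bounds grant all this information for free.

**Would the $\log^*n$ factor be visible in a simulation?** Probably not, since $\log^*n\le5$ for any realistic network. We have not optimized the constants or run experiments. In practice the $\epsilon^{-2}$ term matters more, and it is the dominant cost of averaging everywhere once $\epsilon$ falls below about $(n\log n)^{-1/2}$.

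## VII. Discussion and Future Work

We have found the optimal cost of single-register pairwise linear averaging under unacknowledged losses, in the ranges listed in Section IV. The error floor observed for Multiscale Gossip is avoidable. For nonnegative aggregation on the grid at mean square error $1/n$, a hierarchy whose cell sizes grow as a tower of exponentials is optimal up to a constant factor. Every protocol of the same order of cost has a comparable hierarchy in its node loads.

Several questions remain. Theorem 3 uses nonnegativity, most importantly in Lemma 6, and we do not know whether cancellation between signed coefficients can remove the factor $\log^*n$. Our lower bounds concern mean square error, and a protocol that may fail badly with small constant probability might be cheaper. It would also be useful to reach the same costs when loss rates are unknown or vary between links.
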